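# Grid-forming control at the maximum power point: sharp limits on damping and decay rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal dual-port grid-forming control lets renewables run at their maximum power point (MPP), and its small-signal stability conditions ask for only one source with reserves. We study how far any finite-dimensional controller can improve on this. We assume lossless linear ac power flow and plants, such as single-stage photovoltaics, whose only energy storage also sets their operating point. We show that i) under every smooth time-invariant control that stabilizes the MPP at nominal frequency, a suitable undamped synchronous condenser makes the steady state unstable after an arbitrarily small frequency drop, and ii) plants that return to the MPP contribute, at some frequency, negative damping of at least $\pi^2/12$ times their effective inertia over their recovery time. This constant is sharp. Our main result is iii) a closed form for the best decay rate that a linear, possibly centralized, controller with prescribed inertia can guarantee on a network and all its uniformly stronger copies. It covers any mix of plants with reserves, plants at the MPP, and plants with integral MPP tracking. If all plants are of one kind, the optimal rate is $1$, $1/2$, or $1/3$ times the slowest swing frequency, respectively, and local controllers attain it. Dual-port control with a first-order filter misses the second value by a factor of exactly $\sqrt2$.

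## I. Introduction

Converter-interfaced renewables are expected to harvest all available power and to help form the grid voltage. Traditionally, the first task is assigned to grid-following control with maximum power point tracking (MPPT). The second is assigned to grid-forming (GFM) control backed by reserves.

Subotić and Groß [1], building on [2], serve both tasks with one proportional-derivative feedback from dc voltage to ac frequency. Under conditions on gains and topology, they prove small-signal stability for all inertias and ac susceptances as soon as one source responds to imbalances [1, Cond. 3, Thm. 1]. Stability under constant load changes follows by linearity [1, Cor. 1]. Saba and Groß [3] give frequency-domain conditions that also cover damper windings.

These analyses model a plant at its MPP by a zero sensitivity. After a load increase, however, the dc voltage falls below the MPP voltage and the sensitivity becomes destabilizing. Moreover, the MPPT in [1] is only approximate, and tuning for performance is left open there. It is natural to ask whether a better controller removes these restrictions.

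Several related facts are known. Afshari and Groß [4] enforce the operating constraints of photovoltaics (PV) under dual-port control with barrier functions. Björk et al. [5] design frequency support around the right half-plane zero of a wind turbine below its optimal speed. Low-frequency loss of passivity is discussed in [6], limits caused by network zeros in [7], and the instability of high-order consensus on large networks in [8]. We are not aware of earlier sharp bounds over all controllers for plants at the MPP.

We prove three such limitations for the model in Sec. II. Theorem 1 shows that no smooth time-invariant controller retains the parameter-independent guarantee of [1] after all small load steps. Theorem 2 quantifies the negative damping caused by exact MPPT. Theorem 3 gives the optimal decay rate at prescribed inertia, robustly against uniform strengthening of the network, when the plants without reserves share one sensitivity. Without integral tracking it yields a counting rule: every swing mode below an explicit frequency requires one plant with reserves.

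The test with a passive resonator in Sec. III follows Colgate and Hogan [9]. The reduction of Theorem 3 to interpolation follows the gain margin theory of Khargonekar and Tannenbaum [10]. For several plants it leads to a spectral Nevanlinna–Pick problem [11], [12], a class with few explicit solutions. The spectral Schwarz lemma (see [13]) handles plants of one kind. For mixed fleets we use a zero-counting inequality (Lemma 2) and $2\times2$ functions (Lemma 3) that serve both as obstructions and as optimal designs.

*Notation.* The vector of ones is $\mathbb 1$, the imaginary unit is $\mathrm j$, and $x_+=\max\{x,0\}$. The Kronecker product is $\otimes$. Matrix square roots are principal roots, and zeros are counted with multiplicity.

## II. Power system modeling

### A. Power sources

Plant $l\in\{1,\dots,n\}$ stores the energy $E_l$ and injects the ac power $P_l$:

$$\dot E_l=p_l(E_l)-P_l. \tag{1}$$

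The power curve $p_l$ is $C^2$ and has a unique maximizer $E_l^{\rm mpp}$. For single-stage PV, $E_l=\frac12C_lv_l^2$. Equation (1) also describes a wind turbine at fixed pitch if storage outside the rotor is neglected. It does not describe plants with separate storage or a dc/dc stage.

We call $\sigma_l=p_l'(E_l)$ the *slope*. In the notation of [1], $\sigma_l=-k_{{\rm pv},l}/(C_lv_l)$. For PV, the slope is negative under curtailment, zero at the MPP, and positive below the MPP voltage.

### B. Network model

As in [1], the ac power flow is lossless and linear, loads are constant, and load buses are removed by Kron reduction. The plants are connected to a bus $0$ that represents the rest of the system. With frequency deviations $\omega\in\mathbb R^n$ and $\omega_0\in\mathbb R$,

$$\dot P=L(\omega-\omega_0\mathbb 1), \tag{2}$$

where $L\succ0$ is the susceptance Laplacian with row and column $0$ deleted.

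### C. Converter control

We allow every finite-dimensional controller

$$\dot\xi=f(\xi,E,P),\qquad \omega=g(\xi,E,P),\qquad f,g\in C^1. \tag{3}$$

The plants may differ and may communicate. By (1), $\dot v_l$ is a function of $(E_l,P_l)$. Hence (3) includes the universal dual-port GFM control of [1],

$$\omega_l=k_{p,l}\dot v_l+k_{\omega,l}(v_l-v_l^\star). \tag{4}$$

It also includes the control of [2] and virtual synchronous machines with an outer dc voltage loop.

## III. Stability after load steps

**Condition 1 (Stable operation at the MPP).** For $\omega_0\equiv0$, the system (1)–(3) has an equilibrium with $E=E^{\rm mpp}$ and a Hurwitz Jacobian.

By the implicit function theorem, this equilibrium continues to a $C^1$ branch of exponentially stable equilibria for small constant $\omega_0=\bar\omega$. Let $\bar E(\bar\omega)$ be the stored energy on this branch. Let $Y_{\bar\omega}(s)$ be the transfer function of the linearization from $\omega_0$ to $-\mathbb 1^{\mathsf T}P$. We define the *damping deficit*

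$$d(\bar\omega)=\sup_{\Omega\in\mathbb R}\,\big(-\operatorname{Re}Y_{\bar\omega}(\mathrm j\Omega)\big)\ge0 .$$

To interpret it, place a machine with inertia $m_0>0$ and damping $D\ge0$ at bus $0$. Connect it by a line with susceptance $b_0>0$ and flow $F$ to an infinite bus running at $\bar\omega$. With total load $P_{\rm load}$,

$$m_0\dot\omega_0=-D\omega_0+\mathbb 1^{\mathsf T}P-P_{\rm load}-F,\qquad \dot F=b_0(\omega_0-\bar\omega). \tag{5}$$

For $D=0$ this is the synchronous condenser model of [1].

**Proposition 1 (Required damping).** If $D>d(\bar\omega)$, the corresponding steady state of (1)–(3), (5) is exponentially stable for all $m_0,b_0$. If $D<d(\bar\omega)$, it is unstable for some $m_0,b_0$, and $b_0$ can be taken arbitrarily large.

**Theorem 1 (No uniform guarantee at the MPP).** Under Condition 1, every interval $(-\delta,0)$ contains a frequency $\bar\omega$ with $d(\bar\omega)>0$. At this frequency, the steady state of (1)–(3), (5) with $D=0$ is unstable for some $m_0,b_0$. It remains unstable if the infinite bus is replaced by a generator with any fixed first-order governor and sufficiently large inertia.

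All proofs are in the Appendix. With such a generator, the system satisfies the reserve and topology conditions of [1], and $\bar\omega$ results from a load change that tends to zero with $\delta$. There is no conflict with the linear results of [1]: a fixed, exponentially stable system tolerates sufficiently small load steps. Theorem 1 shows that no controller makes this tolerance independent of the ac parameters.

**Example 1 (Dual-port control).** Consider identical PV plants under (4) with $v^\star=v^{\rm mpp}$, and let $\omega_0\equiv\bar\omega<0$. The dc voltages settle at $\bar v=v^{\rm mpp}+\bar\omega/k_\omega$, where the slope is $\sigma>0$. Each eigenvalue $\lambda$ of $L$ contributes the characteristic polynomial

$$C\bar v\,s(s-\sigma)+\lambda(k_ps+k_\omega).$$

The steady state is therefore exponentially stable if and only if $\lambda_{\min}(L)>C\bar v\sigma/k_p$. Even without a condenser, the plants need a minimum grid strength.

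Returning to the MPP removes the positive slope, but the released energy must then be drawn back from the grid. Let $e(t)$ be the net energy that the linearized plants have released at time $t$ after a unit downward step of $\omega_0$. Its Laplace transform is $\hat e=Y_0/s^2$. Define the *effective inertia* and the *recovery time* by

$$m_{\rm e}=\sup_{h>0}\frac1h\int_0^\infty e(t)\exp(-t/h)\,dt,\qquad \tau_{\rm r}=\frac{2}{m_{\rm e}^2}\int_0^\infty e(t)^2dt .$$

For the idealized response $e(t)=m\exp(-t/\tau)$, these equal $m$ and $\tau$.

**Theorem 2 (Damping cost of exact MPPT).** Assume Condition 1 and $\bar E(\bar\omega)=E^{\rm mpp}$ for all small $|\bar\omega|$. Then

$$d(0)\ \ge\ \frac{\pi^2}{12}\,\frac{m_{\rm e}}{\tau_{\rm r}}. \tag{6}$$

The constant cannot be increased, even for one plant on a given line.

## IV. The optimal decay rate

### A. Linearized model and specifications

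From here on, bus $0$ is an infinite bus and all variables are deviations from a steady state. We distinguish three classes of plants:

1. $r$ plants with reserves, modeled by an ideal dc source, for which (1) is dropped;
2. $n_2$ plants without reserves;
3. $n-r-n_2$ plants without reserves that also have an integrator $\dot\gamma_l=E_l$, which enforces exact tracking.

We assume that all plants in classes 2 and 3 have the same slope $\sigma\ge0$. This always holds at the MPP, where $\sigma=0$, and it holds in Example 1. If all susceptances are multiplied by $\kappa$, the model is

$$\dot P=\kappa L\omega,\qquad \dot E_l=\sigma E_l-P_l\ \ \text{(classes 2, 3)},\qquad \dot\gamma_l=E_l\ \ \text{(class 3)}. \tag{7}$$

A controller is now any finite-dimensional linear time-invariant system with input $(P,E,\gamma)$ and output $\omega$. It may depend on $L$ but not on $\kappa$. Eliminating $E$ and $\gamma$ gives $\omega=-Z(s)P$.

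**Condition 2 (Prescribed inertia).** $sZ(s)\to M^{-1}$ as $s\to\infty$, for a given $M=\operatorname{diag}(m_l)\succ0$.

Thus, the initial rate of change of frequency after a power step equals that of machines with inertias $m_l$.

**Condition 3 (Decay rate on all stronger grids).** For every $\kappa\ge1$, all closed-loop eigenvalues have real part at most $-\alpha$.

### B. Main result

The *swing frequencies* $\nu_1\le\dots\le\nu_n$ are the square roots of the eigenvalues of $LM^{-1}$. Set $\nu_i=\infty$ for $i>n$, and let $w=2r+n_2$.

**Theorem 3 (Optimal decay rate).** Let $\alpha>0$. A controller for (7) that satisfies Conditions 2 and 3 exists if and only if $\alpha\le\alpha^\star$, where

$$\alpha^\star=\min\left\{\nu_1,\ \ \frac{\nu_{r+1}-\sigma}{2},\ \ \frac{\nu_{w+1}-\sigma}{3},\ \ \min_{1\le i\le r}\frac{\nu_i+\nu_{w+1-i}-\sigma}{4}\right\}. \tag{8}$$

For $\alpha=0$, such a controller exists only if $\nu_{r+1}\ge\sigma$.

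The last term in (8) is absent if $r=0$, but it cannot be omitted in general. For one plant of class 1, one of class 3, and $\sigma=0$, we obtain $\alpha^\star=\min\{\nu_1,(\nu_1+\nu_2)/4\}$.

The optimal controllers that we construct for mixed fleets are centralized and exploit that all susceptances scale together. If local control or robustness to further network changes is required, (8) remains an upper bound on the decay rate.

## V. Interpretation and control tuning

### A. Fleets of one class

**Corollary 1 (Optimal local controllers).** Let $\sigma=0$ and let all plants belong to class $k$. Then $\alpha^\star=\nu_1/k$. For $k=1,2,3$, respectively, the rate $\alpha=\alpha^\star$ is attained by

$$\omega_l=-\frac{P_l}{m_l(s+2\alpha)},\qquad \omega_l=\frac{(s+\alpha)^2}{m_l(s+2\alpha)^2}E_l,\qquad \omega_l=\frac{\big((s+\alpha)^2+\alpha^2/3\big)^2}{m_l\,s\,(s+2\alpha)^3}E_l, \tag{9}$$

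where the pole at the origin is realized by $\gamma_l$.

The first controller is a virtual synchronous machine with a critically damped slowest mode. The other two, like (4), need only the local dc voltage. Since $\nu_1^2$ is proportional to the susceptances, the grid strengths that the three classes need for the same inertia and decay rate are in the ratio $1:4:9$.

### B. Distance of dual-port control from the optimum

With a first-order measurement filter, the linearization of (4) takes the form

$$\omega_l=\frac{s+a_1}{m_l(s+a_2)}E_l,\qquad a_1,a_2>0, \tag{10}$$

and satisfies Condition 2. Here $a_1=k_{\omega,l}/k_{p,l}$ and the filter bandwidth $a_2$ are taken to be common to all plants.

**Proposition 2 (Optimal dual-port tuning).** Let $\sigma=0$ and let all plants belong to class 2. The largest $\alpha$ for which some controller (10) satisfies Condition 3 is $\nu_1/\sqrt8$. It is attained for $a_1=\alpha$ and $a_2=4\alpha$.

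Hence the best tuning of (10) can be improved by a factor of $\sqrt2$ and no more. One additional lead stage achieves this, and neither higher order nor communication helps further.

### C. Number of plants with reserves

Suppose that class 3 is empty and $0<\alpha\le\nu_1$. By (8), the least number of plants with reserves is

$$r_{\min}=\#\{i:\ \nu_i<2\alpha+\sigma\}.$$

Consider a radial feeder with equal susceptances $b$, equal inertias $m$, and the infinite bus at one end. Then $\nu_i=2\sqrt{b/m}\,\sin\frac{(2i-1)\pi}{4n+2}$. By the last part of Theorem 3, mere stability for all $\kappa\ge1$ under Condition 2 already requires

$$r\ \ge\ \min\Big\{n,\ \frac{\sigma}{\pi}\sqrt{\frac mb}\;n-\frac12\Big\}.$$

At any fixed positive slope, the single responsive source of [1, Cond. 3] must therefore be replaced by a positive fraction of all plants. This is so even though the infinite bus has unlimited reserves.

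### D. Bounded grid strength

Conditions 2 and 3 involve the limits $s\to\infty$ and $\kappa\to\infty$. For fleets of one class, a bound persists without either limit.

**Proposition 3 (Finite horizon and finite range).** Let $\sigma=0$, $\alpha>0$, and let all plants belong to class $k$. Assume Condition 3 only for $\kappa\in[1,\bar\kappa]$ with $\bar\kappa>1$. Replace Condition 2 by $Z(1/h)=hM^{-1}$ for some $h>0$. Then

$$\cosh^2\!\Big(\frac k2\ln(1+2\alpha h)\Big)\le\frac{\bar\kappa}{\bar\kappa-1}\,(1+\nu_1^2h^2). \tag{11}$$

Here $M$ is the inertia on the time scale $h$. This covers the unfiltered control (4), with $m_l=C_lv_l^\star h/(k_{p,l}+k_{\omega,l}h)$. As $\bar\kappa\to\infty$ and then $h\to0$, (11) becomes $k\alpha\le\nu_1$.

## VI. Conclusion and outlook

For plants whose storage sets their operating point, smooth time-invariant control cannot combine operation at the MPP with a parameter-independent stability guarantee after load steps. We found the sharp damping cost of exact tracking and, for a common slope, the optimal decay rate at prescribed inertia. Open problems include the optimal rate of mixed fleets under local control, unequal slopes, and models with line losses or line dynamics.

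## Appendix

### A. Proofs for Section III

The function $Y=Y_{\bar\omega}$ is rational, stable, and strictly proper. By (2), $sY(s)\to\mathbb 1^{\mathsf T}L\mathbb 1>0$ as $s\to\infty$, so $Y\not\equiv0$. By the minimum principle, $\operatorname{Re}Y\ge-d(\bar\omega)$ on the closed right half-plane.

*Proof of Proposition 1.* The eigenvalues in the closed right half-plane are the zeros there of $m_0s^2+(D+Y(s))s+b_0$, and $s=0$ is not among them. If $D>d(\bar\omega)$, then $\operatorname{Re}(m_0s+b_0/s+D+Y)>0$ for $\operatorname{Re}s\ge0$, $s\ne0$. Thus there are no such zeros.

If $D<d(\bar\omega)$, choose $\Omega>0$ with $D+\operatorname{Re}Y(\mathrm j\Omega)<0$ and set $b_0=m_0\Omega^2$. For large $m_0$, the implicit function theorem gives the zero

$$s=\mathrm j\Omega-\frac{D+Y(\mathrm j\Omega)}{2m_0}+O(m_0^{-2}),$$

which has positive real part. ∎

*Proof of Theorem 1.* We may take $\delta$ small. The total steady-state power $\bar p(\bar\omega)=\sum_lp_l(\bar E_l(\bar\omega))$ satisfies $\bar p(\bar\omega)\le\bar p(0)$ and $Y_{\bar\omega}(0)=-\bar p'(\bar\omega)$. If $\bar p$ is not constant on $(-\delta,0]$, the mean value theorem gives $\bar\omega\in(-\delta,0)$ with $Y_{\bar\omega}(0)<0$.

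Otherwise $\bar E=E^{\rm mpp}$ on this interval. Fix $\bar\omega$ in its interior. All slopes vanish, so the linearization has $P=-sE$. The static gain from $\omega_0$ to $E$ is $\bar E'(\bar\omega)=0$. Hence $Y_{\bar\omega}(s)=cs^k(1+O(s))$ with $c\ne0$ and $k\ge2$. Such a function has negative real part at some point of the right half-plane.

In both cases $d(\bar\omega)>0$, and Proposition 1 applies.

If a generator with inertia $m_{\rm g}$ replaces the infinite bus, the Jacobian is continuous in $1/m_{\rm g}$. At $1/m_{\rm g}=0$ it is block triangular and contains the unstable Jacobian as a diagonal block. It is therefore unstable for large $m_{\rm g}$. ∎

*Proof of Theorem 2.* As above, $Y_0=O(s^2)$, so $\hat e$ is stable and strictly proper. Moreover, $m_{\rm e}=\sup_{x>0}x\hat e(x)>0$. Write $d=d(0)$, $J=\int_0^\infty e^2dt$, and $\varphi(\Omega)=\operatorname{Re}\hat e(\mathrm j\Omega)$. Then $\varphi\le d/\Omega^2$, and Parseval's identity for the cosine transform gives

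$$J=\frac2\pi\int_0^\infty\varphi^2d\Omega,\qquad x\hat e(x)=\frac2\pi\int_0^\infty\frac{x^2\varphi}{x^2+\Omega^2}\,d\Omega\le\frac2\pi\int_0^\infty\varphi_+\,d\Omega .$$

For $c>0$, the function $2cy-y^2$ is maximized over $0\le y\le d/\Omega^2$ at $y=\min\{c,d/\Omega^2\}$. Integrating this maximum over $\Omega$ yields

$$2c\,m_{\rm e}-J\le\frac{16}{3\pi}c^{3/2}d^{1/2}.$$

Since $c$ is arbitrary, $d>0$. The choice $c=\pi^2m_{\rm e}^2/(16d)$ gives $dJ\ge\pi^2m_{\rm e}^3/24$, which is (6).

For sharpness, let $q\ge1$ be an integer and

$$\varphi_q(\Omega)=\frac{1-\Omega^{2q}}{1-\Omega^{2q+2}}.$$

Then $0<\varphi_q\le\min\{1,\Omega^{-2}\}$, and $\varphi_q$ converges to this bound as $q\to\infty$. Partial fractions give a stable, strictly proper, real rational $\hat e_q$ with $\operatorname{Re}\hat e_q(\mathrm j\Omega)=\varphi_q(\Omega)$. Its real part is positive on the closed right half-plane. As $q\to\infty$,

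$$\mu_q:=\lim_{s\to\infty}s\hat e_q=\frac2\pi\int_0^\infty\varphi_q\,d\Omega\to\frac4\pi,\qquad J_q:=\frac2\pi\int_0^\infty\varphi_q^2\,d\Omega\to\frac8{3\pi}.$$

Take one plant with $L=b$, and fix $m,\tau>0$. Let $W(s)=(s/\varepsilon)\,\hat e_q(s/\varepsilon)/\mu_q$ and use the control

$$\omega=\frac1m\Big(\frac1{W(s)}+\tau s\Big)(E-E^{\rm mpp}).$$

It has the form (3) and contains an integrator. With $\phi=\tau s+ms^2/b$ and $\Lambda=1+W\phi$, we obtain $Y_0=msW/\Lambda$.

On the closed right half-plane, $s(W-1)=O(\varepsilon)$ uniformly. Hence $\Lambda/(1+\phi)\to1$ uniformly there as $\varepsilon\to0$. The characteristic polynomial is proportional to $\Lambda$ times the denominator of $W$, so Condition 1 holds for small $\varepsilon$.

Dominated convergence gives $\varepsilon J\to(m/\mu_q)^2J_q$. Evaluating $x\hat e(x)$ at $x=\sqrt\varepsilon$ gives $m_{\rm e}\ge m(1-o(1))$. Finally,

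$$\operatorname{Re}Y_0(\mathrm j\Omega)=m\,\frac{\operatorname{Re}(\mathrm j\Omega W)+\tau\Omega^2|W|^2}{|\Lambda|^2}\ge m\,\frac{-\varepsilon/\mu_q+\tau\Omega^2|W|^2}{|\Lambda|^2}.$$

The right side is negative only for $\Omega=O(\sqrt\varepsilon)$, where $|\Lambda|\to1$. Thus $d\le(1+o(1))\,\varepsilon m/\mu_q$, and $\limsup_{\varepsilon\to0}dJ/m_{\rm e}^3\le J_q/\mu_q^3$. This tends to $\pi^2/24$ as $q\to\infty$. ∎

### B. Controllers as analytic functions

Let $\alpha\ge0$ and $\mathbb H=\{\operatorname{Re}s>-\alpha\}$. For $c\ge0$ define

$$\beta_c(s)=\frac{s+\alpha-c}{s+\alpha+c}=1-\frac{2c}s+O(s^{-2}).$$

Then $\beta_0=1$. For $c>0$, $|\beta_c|<1$ on $\mathbb H$ and $|\beta_c|=1$ on its boundary. To the three classes we assign the following data.

| $k$ | $\pi_k$ | $B_k$ | $c_k$ |
|---|---|---|---|
| 1 | $s$ | $\beta_\alpha$ | $\alpha$ |
| 2 | $s(s-\sigma)$ | $\beta_\alpha\beta_{\alpha+\sigma}$ | $2\alpha+\sigma$ |
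| 3 | $s^2(s-\sigma)$ | $\beta_\alpha^2\beta_{\alpha+\sigma}$ | $3\alpha+\sigma$ |

The functions $B_k$ and $\pi_k$ have the same zeros in $\mathbb H$. Their number is denoted by $\delta_k$, so $\delta_k=k$ if $\alpha>0$. Divisibility always refers to analytic functions on $\mathbb H$.

A square matrix function $R$ is *admissible* with *orders* $(o_l)$ and *residue* $N$ if

- $R$ is analytic on $\mathbb H$ and its spectral radius is less than one there,
- row $l$ of $R$ is divisible by $B_{o_l}$, and
- $R=I-2N/s+O(|s|^{-2})$ as $s\to\infty$ in $\mathbb H$.

**Lemma 1.** Let $o_l$ be the class of plant $l$. If a controller satisfies Conditions 2 and 3, there is an admissible $R$ with orders $(o_l)$ and residue $(LM^{-1})^{1/2}$. Conversely, every real rational $R$ with these properties yields such a controller.

*Proof.* Let $\Pi=\operatorname{diag}(\pi_{o_l})$. Let $y_l$ equal $-P_l$, $E_l$, or $\gamma_l$ in class 1, 2, or 3. Then $y=-s\Pi^{-1}P$.

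Given a controller, set $\kappa=1$ and add an input $u$ through $\dot P=L\omega+u$. The transfer matrix $Q$ from $u$ to $-y$ is analytic on $\mathbb H$. The transfer matrix from $u$ to $\dot P$ is

$$S=(I+LZ/s)^{-1}=\Pi Q. \tag{12}$$

Put $T=I-S$, so that $L\omega=-Tu$. By Condition 2, $T=LM^{-1}s^{-2}+O(s^{-3})$. The loop with gain $\kappa$ is obtained from $u=(\kappa-1)L\omega$. The characteristic polynomials therefore satisfy

$$\chi_\kappa=\chi_1\det\big(I+(\kappa-1)T\big). \tag{13}$$

By Condition 3, $T$ has no negative eigenvalue on $\mathbb H$. It has no zero eigenvalue either. Indeed, $\det T\not\equiv0$, so by Hurwitz's theorem a zero of $\det T$ would produce a zero of $\det(T+\varepsilon I)$ in $\mathbb H$ for small $\varepsilon>0$.

Thus $T^{1/2}$ is analytic on $\mathbb H$, and its eigenvalues have positive real part. The function

$$R=(I-T^{1/2})(I+T^{1/2})^{-1}=\Pi Q\,(I+T^{1/2})^{-2}$$

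has spectral radius less than one and the required row divisors. The identity $T^{1/2}=s^{-1}(s^2T)^{1/2}$ holds for large real $s$, and hence for all large $s\in\mathbb H$. This gives the residue.

Conversely, given $R$, define

$$S=4R(I+R)^{-2},\qquad T=I-S=(I-R)^2(I+R)^{-2},\qquad Q=\Pi^{-1}S .$$

These are analytic on $\mathbb H$, and $T$ has no negative eigenvalue there. Use the control $\omega=Ky$ with $K=L^{-1}TQ^{-1}$. Then $Z=sL^{-1}TS^{-1}$ satisfies Condition 2.

Column $l$ of $K$ is $O(s^{o_l-2})$ at infinity. The only improper terms are thus multiples of $s\gamma_l=E_l$, which is measured. Realize the proper part of $K$ minimally, with characteristic polynomial $\chi_K$. The open loop (7) has characteristic polynomial $\det\Pi$, so

$$\chi_\kappa=\chi_K\det\Pi\,\det(I+\kappa\Pi^{-1}LK)=\frac{\chi_K}{\det Q}\det\big(I+(\kappa-1)T\big).$$

Since $\Pi Q+T=I$, the factorization $K=(L^{-1}T)Q^{-1}$ is coprime on $\mathbb H$. The poles of $K$ in $\mathbb H$ are therefore the zeros of $\det Q$, with the same multiplicities. Hence $\chi_\kappa$ has no zero in $\mathbb H$ for any $\kappa\ge1$. ∎

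### C. A counting inequality and its extremal functions

The scaling $R\mapsto tR$ in the next proof is borrowed from the classical proof of Wolff's boundary fixed point theorem.

**Lemma 2.** Let $R$ be an admissible $n\times n$ function with orders $(o_l)$. Let $\Psi$ be admissible with orders $(o'_j)$ and $\det\Psi=\prod_jB_{o'_j}$. Suppose that their residues have real eigenvalues $\nu_i$ and $\mu_j$, respectively. Then

$$\#\{(i,j):\nu_i<\mu_j\}\le\sum_{l,j}\big(\delta_{o'_j}-\delta_{o_l}\big)_+ .$$

*Proof.* For $0\le t<1$ let

$$\Phi_t=\det(I\otimes\Psi-tR\otimes I).$$

At a zero of $\Phi_t$ in $\mathbb H$, some eigenvalue of $\Psi$ has modulus at most $t$. The others have modulus less than one. All zeros thus lie in $\{|\det\Psi|\le t\}$, which is a compact subset of $\mathbb H$. By the argument principle, their number does not depend on $t$. At $t=0$ it equals $n\sum_j\delta_{o'_j}$.

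Row $(l,j)$ of $I\otimes\Psi-tR\otim I$ is divisible by $B_{\min\{o_l,o'_j\}}$. Therefore at least $\sum_{l,j}\min\{\delta_{o_l},\delta_{o'_j}\}$ of the zeros lie in $\{0,\sigma\}$.

Now let $t=1-2\varepsilon$ and $s=\zeta/\varepsilon$, and call the residues $N$ and $N'$. Locally uniformly for $\operatorname{Re}\zeta>0$,

$$\frac{I\otimes\Psi-tR\otimes I}{2\varepsilon}\ \to\ I-\frac{I\otimes N'-N\otimes I}{\zeta}\qquad(\varepsilon\to0).$$

The determinant of the limit is $\prod_{i,j}\big(1-(\mu_j-\nu_i)/\zeta\big)$. By Hurwitz's theorem, $\Phi_t$ has, for small $\varepsilon$, one zero of size $1/\varepsilon$ for every pair with $\nu_i<\mu_j$. These zeros are different from $0$ and $\sigma$. Subtracting the two counts proves the claim. ∎

**Lemma 3.** Let $\alpha>0$ and $\mu\le\mu'$, with $\mu\ge c_1$, $\mu'\ge c_2$, and $\mu+\mu'\ge c_1+c_3$. There is a real rational admissible $2\times2$ function $\Psi$ with orders $(1,3)$ whose residue is diagonalizable with eigenvalues $\mu,\mu'$. If $\mu+\mu'=c_1+c_3$, then $\det\Psi=B_1B_3$.

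*Proof.* Set $x=\mu-\alpha$, $x'=\mu'-\alpha$, $a=\max\{x,\alpha\}$, and $a'=x+x'-a$. The assumptions give $a'\ge\alpha+\sigma$ and $0\le x\le a\le x'$. Since $a+a'=x+x'$, it follows that $\eta=xx'/(aa')\in[0,1]$. Define

$$U=\beta_\alpha\beta_{a-\alpha},\qquad U'=\beta_{\alpha+\sigma}\beta_{a'-\alpha-\sigma},\qquad u=1-U,\qquad u'=1-U' .$$

At infinity, $u=2a/s+O(s^{-2})$ and $u'=2a'/s+O(s^{-2})$. Let $\Theta=\operatorname{diag}(1,UU')\,X$, where

$$X=\begin{pmatrix}1-\eta uu'&\eta u\\-u'&1\end{pmatrix}\ \text{ if }x<x',\qquad X=\begin{pmatrix}U+U'u^2&u^2\\U'(1+u)-1&1+u\end{pmatrix}\ \text{ if }x=x' .$$

In the second case $a=a'=x$ and $\eta=1$. In both cases, direct calculation gives

$$\det\Theta=UU',\qquad \operatorname{tr}\Theta=1+UU'-\eta uu' .$$

Choose real unit vectors $z,z'$ with $(z^{\mathsf T}z')^2=1-\eta$. The matrix $(I-uzz^{\mathsf T})(I-u'z'z'^{\mathsf T})$ has the same determinant and trace as $\Theta$. On $\mathbb H$ it is a product of two contractions. Hence the spectral radius of $\Theta$ is at most one there.

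At infinity, $\Theta=I-2N_\Theta/s+O(s^{-2})$, where in the two cases

$$N_\Theta=\begin{pmatrix}0&-\eta a\\a'&a+a'\end{pmatrix}\qquad\text{and}\qquad N_\Theta=xI .$$

Both matrices are diagonalizable with eigenvalues $x,x'$. The second row of $\Theta$ is divisible by $\beta_\alpha\beta_{\alpha+\sigma}$, so $\Psi=\beta_\alpha\Theta$ has the required properties. If $\mu+\mu'=c_1+c_3$, then $a=\alpha$ and $a'=\alpha+\sigma$, and thus $\det\Psi=B_1B_3$. ∎

### D. Proofs for Sections IV and V

*Proof of Theorem 3, necessity.* Take $R$ from Lemma 1, and let $\mathcal N(c)=\#\{i:\nu_i<c\}$. For $\alpha>0$, Lemma 2 with the scalar functions $\Psi=B_1,B_2,B_3$ gives

$$\mathcal N(c_1)=0,\qquad \mathcal N(c_2)\le r,\qquad \mathcal N(c_3)\le w .$$

These are the inequalities $\nu_1\ge c_1$, $\nu_{r+1}\ge c_2$, and $\nu_{w+1}\ge c_3$, which correspond to the first three terms of (8).

Suppose that $\nu_i+\nu_{w+1-i}<c_1+c_3$ for some $i\le r$. Choose $\mu$ with

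$$\nu_i<\mu<c_1+c_3-\nu_{w+1-i},$$

and set $\mu'=c_1+c_3-\mu$. Then $\mu>c_1$. Since $w+1-i\ge r+1$, we also have $\mu'>\nu_{w+1-i}\ge c_2$. It follows that $\mu<2\alpha\le\mu'$.

Lemma 3 provides a function $\Psi$ for this pair, and Lemma 2 gives $\mathcal N(\mu)+\mathcal N(\mu')\le2r+n_2=w$. But $\mathcal N(\mu)\ge i$ and $\mathcal N(\mu')\ge w+1-i$, a contradiction. This proves $\alpha\le\alpha^\star$.

For $\alpha=0$ we may assume $\sigma>0$. Then $\delta_1=0$ and $\delta_2=\delta_3=1$. Lemma 2 with $\Psi=B_2$ gives $\mathcal N(\sigma)\le r$.

*Sufficiency.* Let $0<\alpha\le\alpha^\star$, and number the plants so that $o_1\le\dots\le o_n$. Pair each index $i\le r$ with $i'=w+1-i$ whenever $i'\le n$. Such an index $i'$ belongs to class 3. By (8), Lemma 3 applies to $(\nu_i,\nu_{i'})$ and provides a $2\times2$ block on the coordinates $i,i'$.

Every unpaired index $l$ satisfies $\nu_l\ge c_{o_l}$. This follows from (8), because $l\ge r+1$ in class 2 and an unpaired index in class 3 is at least $w+1$. To such an index assign the scalar block $B_{o_l}\beta_{\nu_l-c_{o_l}}$.

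Together, the blocks form a real rational admissible function $R_0$ with orders $(o_l)$. Its residue $N_0$ is diagonalizable with eigenvalues $\nu_i$. The same holds for $(LM^{-1})^{1/2}$, so there is a real matrix $V_\infty$ with

$$V_\infty N_0V_\infty^{-1}=(LM^{-1})^{1/2}.$$

Write $V_\infty$ as a product of invertible diagonal matrices and elementary matrices $I+t\,\mathbf e_i\mathbf e_j^{\mathsf T}$ with $i\ne j$. Replace each elementary factor by $I+tB_3\,\mathbf e_i\mathbf e_j^{\mathsf T}$, and call the resulting product $V$. Both $V$ and $V^{-1}$ are polynomials in $B_3$, and $V(\infty)=V_\infty$. The off-diagonal entries of $V$ are divisible by $B_3$.

Therefore $R=VR_0V^{-1}$ is real rational and admissible, with orders $(o_l)$ and residue $(LM^{-1})^{1/2}$. Lemma 1 yields the controller. ∎

*Proof of Corollary 1.* The value of $\alpha^\star$ follows from (8), and the controllers (9) satisfy Condition 2. Diagonalizing $LM^{-1}$ decouples the closed loop. Mode $i$ has a characteristic polynomial proportional to

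$$4\nu_1^2s^k(s+2\alpha)^k+\kappa\nu_i^2\big((s+2\alpha)^k-s^k\big)^2 .$$

Neither $0$ nor $-2\alpha$ is a root. At a root, $B=s^k/(s+2\alpha)^k$ satisfies

$$B+B^{-1}=2-\frac{4\nu_1^2}{\kappa\nu_i^2}\in[-2,2).$$

Hence $|B|=1$, which means $\operatorname{Re}s=-\alpha$. ∎

*Proof of Proposition 2.* The modes have characteristic polynomials $s^2(s+a_2)+\lambda(s+a_1)$, where $\lambda=\kappa\nu_i^2$ ranges over $[\nu_1^2,\infty)$. With $z=s+\alpha$ and $t=a_2-3\alpha$, this polynomial becomes

$$z^3+tz^2+(\lambda-3\alpha^2-2\alpha t)z+\alpha^2(t+2\alpha)+\lambda(a_1-\alpha).$$

A monic cubic has all roots in the closed left half-plane if and only if its coefficients are nonnegative and the product of the two middle coefficients is at least the constant term. Letting $\lambda\to\infty$ forces $a_1\ge\alpha$. The constant term is then positive, so $t>0$. At $\lambda=\nu_1^2$ the product condition gives

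$$\nu_1^2\ge4\alpha^2+2\alpha t+2\alpha^3/t\ge8\alpha^2 .$$

For $a_1=t=\alpha$, all conditions hold whenever $\lambda\ge8\alpha^2$. ∎

*Proof of Proposition 3.* Let $\bar S$ be the matrix (12) for the network $\bar\kappa L$. It is analytic on $\mathbb H$ and divisible by $s^k$. As in (13),

$$\chi_\kappa=\chi_{\bar\kappa}\det\Big(\frac{\kappa}{\bar\kappa}I+\Big(1-\frac\kappa{\bar\kappa}\Big)\bar S\Big).$$

Hence $X=I+(\bar\kappa-1)\bar S$ has no eigenvalue in $(-\infty,0]$ on $\mathbb H$. The function

$$R=(X^{1/2}-I)(X^{1/2}+I)^{-1}=(\bar\kappa-1)\bar S\,(X^{1/2}+I)^{-2}$$

is therefore analytic, divisible by $B_k$, and of spectral radius less than one.

The spectral radius of an analytic matrix function is subharmonic [14]. The maximum principle applied to $R/B_k$ shows that the spectral radius of $R(1/h)$ is at most $B_k(1/h)=(1+2\alpha h)^{-k}$.

Since $\bar S(1/h)=(I+\bar\kappa h^2LM^{-1})^{-1}$, the matrix $X(1/h)$ has the eigenvalue

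$$x=\frac{\bar\kappa(1+\nu_1^2h^2)}{1+\bar\kappa\nu_1^2h^2}>1 .$$

Thus $(\sqrt x-1)/(\sqrt x+1)\le(1+2\alpha h)^{-k}$, that is, $\sqrt x\le\coth\big(\frac k2\ln(1+2\alpha h)\big)$. Rearranging gives (11). ∎
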